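# WAVENUMBER- AND REGULARIZATION-EXPLICIT ITERATION BOUNDS FOR KKT PRECONDITIONERS WITH THE HELMHOLTZ EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the block diagonal preconditioner of Kouri, Ridzal and Tuminaro for optimal control of the Helmholtz equation in dimension $d=2,3$. We assume Lagrange elements on shape-regular meshes, exact arithmetic, exact block solves, and a sufficiently small mass perturbation of the observation block. We first prove that the preconditioned spectrum stays away from zero even when the observation matrix is singular. For control and observation regions at positive distance, we then prove that MINRES reaches the tolerance $\varepsilon$ in $O((\omega+\ln(1/\beta))^{d-1}+\ln(1/\varepsilon))$ iterations, uniformly in the mesh. Here $\omega\ge1$ is the frequency and $\beta\le1$ is the regularization parameter. For bounded measurable coefficients, this holds outside a set of frequencies of arbitrarily small relative measure, with a constant depending on that measure. At every nonresonant frequency it holds with an additional logarithmic factor in the discrete stability constant. That factor can be dropped for homogeneous media in convex polytopes, under mild resolution and stability conditions and without Dirichlet boundary. In the same cases, a correction of rank $O((\omega+\ln(1/\beta))^{d-1})$ confines the spectrum to fixed intervals. Model problems show that this rank is of optimal order and that, at fixed tolerance, our iteration bounds are of optimal order in the worst case over weighted observations and starting vectors.

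## 1. Introduction and Motivation.

This paper concerns the iterative solution of Karush-Kuhn-Tucker (KKT) systems for time-harmonic acoustic control. In applications such as direct-field acoustic testing, the controls act in one subregion and the pressure is observed in another. Discretization leads to the system

$$
\mathcal A\begin{pmatrix}\mathbf u\\ \mathbf z\\ \boldsymbol\lambda\end{pmatrix}=\begin{pmatrix}\mathbf w\\0\\0\end{pmatrix},\qquad
\mathcal A=\begin{pmatrix}\mathbf C&0&\mathbf K^*\\0&\beta\mathbf R&\mathbf L^*\\ \mathbf K&\mathbf L&0\end{pmatrix}.
$$

Here $\mathbf K$ is the Helmholtz matrix, $\mathbf L$ the control matrix, $\mathbf R$ the regularization matrix, and $\mathbf C$ the observation matrix, which is usually singular.

Kouri, Ridzal and Tuminaro [13], building on [25], precondition $\mathcal A$ with

$$
\mathcal P_0=\operatorname{diag}(\mathbf H,\ \beta\mathbf R,\ \mathbf K\mathbf H^{-1}\mathbf K^*),\qquad \mathbf H=\mathbf C+\alpha\mathbf M,
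$$

where $\mathbf M$ is the mass matrix. Their main result for general controls and observations [13, Props. 4.1 and 4.3] places the eigenvalues of the preconditioned Schur complement in $[1,1+(C_{\rm obs}^2+\alpha)\tilde c^2/\beta]$. The constant $C_{\rm obs}$ bounds the observation operator, and $\tilde c$ bounds the control-to-state map. Two questions are left open. For singular $\mathbf C$, the resulting intervals for the KKT matrix contain zero [13, Rem. 4.2], so they imply no convergence rate. In addition, the intervals suggest iteration counts of order $\beta^{-1/2}$. Much slower growth is observed for disjoint regions, and the explanation in [13, Sec. 5.3] is heuristic.

We answer both questions, for exact arithmetic, exact block solves and $\alpha\le\beta/\tilde c^2$. Let $\rho=C_{\rm obs}\tilde c/\sqrt\beta$. Theorem 4.1 contains the following results.

- For arbitrary regions, there is a fixed spectral gap at zero, and $O(1+\rho)$ iterations suffice at fixed tolerance. For distributed controls and fixed $\omega$, the growth in $\beta$ is at most $\beta^{-1/4}$ in two dimensions and $\beta^{-3/10}$ in three.
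- For regions at positive distance, $O(\min\{1+\rho,\ (\omega_*+\ln(1/\beta))^{d-1}\})$ iterations suffice. The quantity $\omega_*$ is comparable to $\omega\ge1$ for most frequencies, and for all frequencies under Assumption 3.3. In general it carries a logarithmic factor in the stability constant.
- For such regions, a correction of $\mathcal P_0$ of rank $O((\omega_*+\ln(1/\beta))^{d-1})$ gives a spectrum in intervals that do not depend on the mesh, $\omega$ or $\beta$.

Theorem 5.1 gives matching lower bounds for model problems.

We briefly review related work. Preconditioners that are robust in $\beta$ are known for limited observation with control in the whole domain [21, 26], and for elliptic problems with local control and boundary observation [4]. These works do not treat large wavenumbers. The closest iteration bounds are those of Nielsen and Mardal [23, 24]. For a different preconditioner, they obtain bounds polylogarithmic in $1/\beta$, with exponential eigenvalue decay as a hypothesis. We prove the required decay for the finite element matrices and determine its dependence on $\omega$.

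Such decay belongs to the theory of low-rank approximation of solution operators, which for rough coefficients goes back to [2]. Ma [19] obtains the rate $\exp(-Cj^{1/d})$ for a class of problems that includes discrete Helmholtz problems; see also [20]. Engquist and Zhao [5] study the growth of the rank of the Helmholtz Green's function with the wavenumber. Hauck, Ma and Peterseim [11] recently proved the rate $\exp(-Cj^{1/(d-1)})$ for solutions of diffusion equations with rough coefficients, using the determinant method of Li and Wang [18]. We prove a finite element counterpart of that estimate at imaginary frequencies. We then continue it analytically to real frequencies, which produces the threshold $\omega^{d-1}$. The exclusion of a small set of frequencies is in the spirit of [15].

Sections 2 and 3 introduce the notation and the problem. Section 4 contains the upper bounds and Section 5 the lower bounds.

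## 2. Notation.

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain, with boundary partitioned into $\Gamma_1,\Gamma_2,\Gamma_3$. The symbol $\|\cdot\|$ denotes the $L^2(\Omega)$ norm of a function, the Euclidean norm of a vector, or the spectral norm of a matrix.

The singular values $s_1(\mathbf Y)\ge s_2(\mathbf Y)\ge\cdots$ are extended by zeros, and $\pi_j(\mathbf Y)=s_1(\mathbf Y)\cdots s_j(\mathbf Y)$. We use the inequalities [12, Ch. 3]

$$
\pi_j(\mathbf{YZ})\le\pi_j(\mathbf Y)\pi_j(\mathbf Z),\qquad s_{i+j-1}(\mathbf{YZ})\le s_i(\mathbf Y)s_j(\mathbf Z). \tag{2.1}
$$

Generic constants $C$ depend only on $\Omega$, the bounds in Assumption 3.1, the polynomial degree and the shape regularity, unless stated otherwise.

For $\ell>0$, fix a maximal $\ell$-separated subset of $\overline\Omega$. The *$\ell$-balls* are the sets $B=B(x,\ell)\cap\Omega$ centered at its points. They cover $\Omega$, and there are at most $C(1+\ell^{-d})$ of them. By the Poincaré inequality on Lipschitz domains, there is $\Lambda_0=\Lambda_0(\Omega)\ge1$ such that

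$$
\|u\|_{L^2(B)}\le C\ell\|\nabla u\|_{L^2(\widehat B)}\quad\text{if }\int_Bu=0,\qquad \widehat B=B(x,\Lambda_0\ell)\cap\Omega. \tag{2.2}
$$

The sets $\widehat B$ have bounded overlap. We also use the trace inequality

$$
\|u\|_{L^2(\partial\Omega)}^2\le C\|u\|\,(\|u\|+\|\nabla u\|). \tag{2.3}
$$

## 3. Optimal Control of the Helmholtz Equation.

Let $W$ and $Z$ be Hilbert spaces, and let $U$ consist of the functions in $H^1(\Omega)$ that vanish on $\Gamma_3$. As in [13], we minimize

$$
\tfrac12\|\mathcal W(u)-w\|_W^2+\tfrac\beta2\|z\|_Z^2
$$

over $(u,z)\in U\times Z$, subject to

$$
\int_\Omega\Big(\nabla u\cdot\nabla\bar v-\frac{\omega^2+\imath\omega\gamma c}{c^2}\,u\bar v\Big)-\imath\omega\int_{\Gamma_2}\frac\delta c\,u\bar v=f(z;v)\qquad\forall v\in U.
$$

The frequency is $\omega>0$ and the wavenumber is $\omega/c$. The operator $\mathcal W$ is linear, and the sesquilinear form $f$ describes distributed or boundary controls.

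**Assumption 3.1 (Data).** *The coefficients are measurable, with $0<c_0\le c\le c_1$, $0\le\gamma\le\gamma_1$ and $0<\delta_0\le\delta\le\delta_1$. There are closed sets $\Omega_w,\Omega_z\subset\overline\Omega$ such that*

$$
\|\mathcal W(v)\|_W\le C_{\rm obs}\|v\|_{L^2(\Omega_w)},\qquad |f(z;v)|\le C_{\rm ctr}\|z\|_Z\|v\|_{H^1(\Omega)},
$$

*and $f(z;v)=0$ for every continuous $v\in U$ that vanishes on $\Omega_z$.*

We set $r=\operatorname{dist}(\Omega_w,\Omega_z)$, which may be zero. We call the controls *distributed* if the bound on $f$ holds with $\|v\|$ in place of $\|v\|_{H^1(\Omega)}$.

### 3.1. Discretization.

Let $U_m\subset U$ and $Z_n\subset Z$ have dimensions $m$ and $n$, and let $U_m$ have a real basis. The matrices are defined by

$$
\mathbf u^*\mathbf M\mathbf u=\|u\|^2,\quad \mathbf u^*\mathbf C\mathbf u=\|\mathcal W(u)\|_W^2,\quad \mathbf z^*\mathbf R\mathbf z=\|z\|_Z^2,\quad \mathbf v^*\mathbf L\mathbf z=-f(z;v),
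$$

$$
\mathbf u^*\mathbf A\mathbf u=\|\nabla u\|^2,\quad \mathbf u^*\mathbf M_c\mathbf u=\|u/c\|^2,\quad \mathbf u^*\mathbf B\mathbf u=\int_\Omega\frac\gamma c|u|^2+\int_{\Gamma_2}\frac\delta c|u|^2 .
$$

For complex $\zeta$, put

$$
\mathbf K(\zeta)=\mathbf A-\zeta^2\mathbf M_c-\imath\zeta\mathbf B,\qquad \mathbf T(\zeta)=\mathbf C^{1/2}\mathbf K(\zeta)^{-1}\mathbf L\mathbf R^{-1/2}.
$$

We abbreviate $\mathbf K=\mathbf K(\omega)$ and $\mathbf T=\mathbf T(\omega)$. For $t>0$, the matrix $\mathbf K(\imath t)=\mathbf A+t^2\mathbf M_c+t\mathbf B$ is positive definite.

**Assumption 3.2 (Discretization).** *The space $U_m$ consists of Lagrange elements of fixed degree on a conforming, shape-regular mesh of simplices, quadrilaterals or hexahedra. That is, each cell $\tau$ is the image of a reference cell under a map that is uniformly bi-Lipschitz after scaling by $h_\tau=\operatorname{diam}\tau$. The sets $\Gamma_i$ are unions of faces. The matrix $\mathbf K$ is invertible.*

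We assume neither quasi-uniformity nor a relation between $\omega$ and $h=\max h_\tau$. Let $\tilde c$ be any upper bound for $\|\mathbf M^{1/2}\mathbf K^{-1}\mathbf L\mathbf R^{-1/2}\|$. With $\bar\omega=\max\{1,\omega\}$, the reciprocal of the discrete inf-sup constant is

$$
\nu=\|\mathbf K(\imath\bar\omega)^{1/2}\mathbf K^{-1}\mathbf K(\imath\bar\omega)^{1/2}\|.
$$

Let $I_h$ denote nodal interpolation. Suppose that $0\le\chi\le1$ has Lipschitz constant $1/\ell$, that $u\in U_m$, and that $v=I_h(\chi u)$. Then, for every cell $\tau$ and every face $F$,

$$
\begin{gathered}
\|v\|_{L^2(\tau)}\le C\|u\|_{L^2(\tau)},\qquad \|v\|_{L^2(F)}\le C\|u\|_{L^2(F)},\\
\|\nabla v\|_{L^2(\tau)}\le\|\nabla u\|_{L^2(\tau)}+C\ell^{-1}\|u\|_{L^2(\tau)}.
\end{gathered}\tag{3.1}
$$

The first two bounds follow by comparing nodal values. For the third, fix $x_\tau\in\tau$ and write $v=\chi(x_\tau)u+I_h((\chi-\chi(x_\tau))u)$. The nodal values of the last term are at most $h_\tau/\ell$ times those of $u$ in modulus, and an inverse estimate applies.

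The next assumption is used only in case (iii) of Theorem 4.1.

**Assumption 3.3 (Homogeneous Medium).** *The domain is a convex polytope, $\Gamma_3=\emptyset$, $c$ is constant and $\omega\ge1$. For fixed constants $a\in(0,1/3]$ and $C_*$,*

$$
h\omega^{1+a}\le1,\qquad \ln(2+\nu)\le C_*\omega^a,
$$

*and $\|v-I_hv\|+h\|\nabla(v-I_hv)\|\le C_*h^2\|v\|_{H^2(\Omega)}$ for all $v\in H^2(\Omega)$.*

The condition on $\nu$ holds whenever $\nu$ grows at most polynomially in $\omega$.

## 4. KKT Preconditioners.

Fix $\alpha\ge0$ such that $\mathbf H=\mathbf C+\alpha\mathbf M$ is invertible, and set

$$
\theta=\frac{\alpha\tilde c^2}{\beta},\qquad \rho=\frac{C_{\rm obs}\tilde c}{\sqrt\beta},\qquad \xi_j=\frac{s_j(\mathbf T)}{\sqrt\beta}.
$$

Note that $\xi_1\le\rho$. Let $\boldsymbol\Pi_j$ be the orthogonal projector onto the leading $j$ right singular vectors of $\mathbf T$, with $\boldsymbol\Pi_0=0$. We consider the preconditioners

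$$
\mathcal P_j=\operatorname{diag}(\mathbf H,\ \beta\mathbf R,\ \widehat{\mathbf S}_j),\qquad
\widehat{\mathbf S}_j=\mathbf K\mathbf H^{-1}\mathbf K^*+\tfrac1\beta\mathbf L\mathbf R^{-1/2}\boldsymbol\Pi_j\mathbf R^{-1/2}\mathbf L^* .
$$

Thus $\mathcal P_0$ is the preconditioner of [13], and $\mathcal P_j-\mathcal P_0$ has rank at most $j$.

Let $k(\varepsilon)$ be the least degree of a polynomial $p$ with $p(0)=1$ and $|p|\le\varepsilon$ on the spectrum of $\mathcal P_0^{-1}\mathcal A$. In exact arithmetic, $k(\varepsilon)$ is the number of MINRES iterations needed, for the worst starting vector, to reduce the $\mathcal P_0^{-1}$-norm of the residual by the factor $\varepsilon$ [9, Sec. 3.1].

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, and let $0<\beta\le1$, $0<\varepsilon\le1/2$ and $\theta\le1$.*

*(a) The matrix $\mathcal P_0^{-1}\mathcal A$ has no eigenvalue in $\big(\frac{1-\sqrt5}2,\frac14\big)$, and*

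$$
k(\varepsilon)\le C(1+\rho)\ln(1/\varepsilon).
$$

*If the controls are distributed, then also $k(\varepsilon)\le C\bar\omega^d+C\beta^{-d/(2d+4)}\ln(1/\varepsilon)$.*

*(b) If $r>0$, then*

$$
k(\varepsilon)\le C\big(\omega_*+\ln(1/\beta)\big)^{d-1}+C\ln(1/\varepsilon),
$$

*where $C$ also depends on $r$, in each of the following cases.*

- *(i) The frequency is arbitrary and $\omega_*=\bar\omega\,(\ln(2+\nu))^{1/d}$.*
- *(ii) For given $\omega_0\ge1$ and $\eta\in(0,1/2]$, the frequency lies in $(0,\omega_0]\setminus\mathcal E$ and $\omega_*=\omega_0(\ln(1/\eta))^{1/d}$. The set $\mathcal E$ has measure at most $\eta\omega_0$. It depends on the mesh and the coefficients, but not on $\alpha$, $\beta$, the controls or the observations.*
- *(iii) Assumption 3.3 holds and $\omega_*=\omega$. Here $C$ also depends on $a$ and $C_*$.*

*(c) In each case of (b), there is $j\le C(\omega_*+\ln(1/\beta))^{d-1}$ such that the spectrum of $\mathcal P_j^{-1}\mathcal A$ lies in*

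$$
\big[-\sqrt3,\ \tfrac{1-\sqrt5}2\big]\cup\big[\tfrac14,\ 1+\sqrt3\big].
$$

We prove part (a) in Section 4.1 and parts (b) and (c) in Section 4.2.

### 4.1. General Case.

The gap at zero comes from coercivity on the kernel of the constraint. This mechanism is familiar from abstract saddle-point theory [8, 14]. In our setting the coercivity constant is controlled by $\theta$.

**Proposition 4.2.** *For every $j\ge0$ and $\theta\ge0$, the eigenvalues $\mu$ of $\mathcal P_j^{-1}\mathcal A$ satisfy*

$$
-\sqrt{1+\theta+\xi_{j+1}^2}\le\mu\le\frac{1-\sqrt5}2\qquad\text{or}\qquad\frac1{2(1+\theta)}\le\mu\le1+\sqrt{1+\theta+\xi_{j+1}^2}.
$$

*Moreover, there are numbers $\sigma_i\in[1+\xi_i^2,\ 1+\theta+\xi_i^2]$, $i=1,\dots,m$, such that the spectrum of $\mathcal P_0^{-1}\mathcal A$ consists of one eigenvalue in each interval $\pm\sqrt{\sigma_i}+[0,1]$ and $n$ further eigenvalues in $[0,1]$.*

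*Proof.* We have

$$
\mathcal P_j^{-1/2}\mathcal A\mathcal P_j^{-1/2}=\begin{pmatrix}\mathbf J&\mathbf Q^*\\ \mathbf Q&0\end{pmatrix},
$$

where

$$
\mathbf J=\operatorname{diag}(\mathbf H^{-1/2}\mathbf C\mathbf H^{-1/2},\mathbf I),\qquad \mathbf Q=\widehat{\mathbf S}_j^{-1/2}\big(\mathbf K\mathbf H^{-1/2}\ \ \ \beta^{-1/2}\mathbf L\mathbf R^{-1/2}\big).
$$

Clearly $0\le\mathbf J\le\mathbf I$. Let $\mathbf X=\beta^{-1/2}\mathbf H^{1/2}\mathbf K^{-1}\mathbf L\mathbf R^{-1/2}$. The eigenvalues $\sigma_1\ge\dots\ge\sigma_m$ of $\mathbf{QQ}^*$ are those of the pencil $(\mathbf I+\mathbf{XX}^*,\ \mathbf I+\mathbf X\boldsymbol\Pi_j\mathbf X^*)$, and

$$
\beta^{-1}\mathbf T^*\mathbf T\le\mathbf X^*\mathbf X\le\beta^{-1}\mathbf T^*\mathbf T+\theta\mathbf I .
$$

Hence $1\le\sigma_i\le1+\|\mathbf X(\mathbf I-\boldsymbol\Pi_j)\|^2\le1+\theta+\xi_{j+1}^2$. For $j=0$ we have $\sigma_i=1+s_i(\mathbf X)^2$, which lies in the stated interval.

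If $\mathbf J$ is replaced by zero, the block matrix has the eigenvalues $\pm\sqrt{\sigma_i}$ and $n$ zeros. Restoring $\mathbf J$ increases each ordered eigenvalue by an amount in $[0,1]$. This proves the outer bounds and the last assertion.

For the inner bounds, note that $\mathbf y=(\mathbf H^{1/2}\mathbf u,\sqrt\beta\,\mathbf R^{1/2}\mathbf z)$ lies in $\ker\mathbf Q$ exactly when $\mathbf{Ku}+\mathbf{Lz}=0$. In that case

$$
\mathbf y^*(\mathbf I-\mathbf J)\mathbf y=\alpha\,\mathbf u^*\mathbf{Mu}\le\theta\beta\,\mathbf z^*\mathbf{Rz}\le\theta\,\mathbf y^*\mathbf{Jy}.
$$

Therefore

$$
\mathbf y^*(\mathbf I-\mathbf J)\mathbf y\le\frac\theta{1+\theta}\|\mathbf y\|^2\qquad\forall\,\mathbf y\in\ker\mathbf Q. \tag{4.1}
$$

Since $\mathbf{QQ}^*\ge\mathbf I$, it follows that zero is not an eigenvalue.

Let $(\mathbf y,\boldsymbol\lambda)$ be an eigenvector for $\mu$. If $\mu<0$, then $\boldsymbol\lambda\ne0$ and

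$$
|\mu|\,\|\boldsymbol\lambda\|^2=\boldsymbol\lambda^*\mathbf Q(\mathbf J+|\mu|\mathbf I)^{-1}\mathbf Q^*\boldsymbol\lambda\ge\frac{\|\boldsymbol\lambda\|^2}{1+|\mu|}.
$$

Thus $|\mu|\ge(\sqrt5-1)/2$.

If $0<\mu<1$, then $\mathbf y\neq0$, and elimination of $\boldsymbol\lambda$ gives

$$
(1-\mu)\|\mathbf y\|^2+\mu^{-1}\|\mathbf{Qy}\|^2=\mathbf y^*(\mathbf I-\mathbf J)\mathbf y .
$$

Split $\mathbf y=\mathbf y_0+\mathbf y_1$ with $\mathbf y_0\in\ker\mathbf Q$ and $\mathbf y_1\perp\ker\mathbf Q$. Then $\|\mathbf{Qy}\|\ge\|\mathbf y_1\|$, and (4.1) yields

$$
(1-\mu)\|\mathbf y_0\|^2+(1-\mu+\mu^{-1})\|\mathbf y_1\|^2\le\Big(\sqrt{\tfrac\theta{1+\theta}}\,\|\mathbf y_0\|+\|\mathbf y_1\|\Big)^2 .
$$

By the Cauchy-Schwarz inequality, $1\le\frac{\theta}{(1+\theta)(1-\mu)}+\frac\mu{1+\mu-\mu^2}$. Equivalently,

$$
\frac\theta{1+\theta}\ge\frac{(1-\mu)(1-\mu^2)}{1+\mu-\mu^2}. \tag{4.2}
$$

Subtracting both sides from one gives $\frac1{1+\theta}\le\frac{2\mu-\mu^3}{1+\mu-\mu^2}\le2\mu$. □

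**Remark 4.3 (Size of the Gap).** The right-hand side of (4.2) decreases on $[0,1/2]$ to the value $3/10$. Hence all eigenvalues have modulus greater than $1/2$ when $\theta<3/7$. A gap of this size is observed in [13, Sec. 5.1]. The choice $\alpha=\min\{10^{-4},\beta\}$ made there gives $\theta\le\tilde c^2$.

We treat the large eigenvalues by the standard device of using them as polynomial roots [1].

**Proposition 4.4.** *If $\theta\le1$ and $\varepsilon\le1/2$, then for every $j\ge0$,*

$$
k(\varepsilon)\le4j+C(1+\xi_{j+1})\ln(1/\varepsilon).
$$

*Proof.* Put $b=1+(2+\xi_{j+1}^2)^{1/2}$. By Proposition 4.2, at most $2j$ eigenvalues $\mu_i$ have modulus greater than $b$, and the others satisfy $1/4\le|\mu|\le b$. The product of the factors $1-\mu^2/\mu_i^2$ vanishes at the former eigenvalues and has modulus at most one at the latter. Multiply it by the Chebyshev polynomial of degree $l$ in $\mu^2$ for the interval $[1/16,b^2]$, normalized at zero. On the spectrum, the result is bounded by $2\big(\frac{4b-1}{4b+1}\big)^l\le2e^{-l/(2b)}$. Take $l=\lceil2b\ln(2/\varepsilon)\rceil$. □

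Next we isolate the indefinite part of the Helmholtz matrix. For $\omega_0\ge1$, put

$$
\mathbf G=\mathbf K(\imath\omega_0),\qquad \widetilde{\mathbf K}(\zeta)=\mathbf G^{-1/2}\mathbf K(\omega_0\zeta)\mathbf G^{-1/2},\qquad \mathbb D=\{\zeta:|\zeta-\imath|\le11\}.
$$

Then

$$
\mathbf T(\omega_0\zeta)=(\mathbf C^{1/2}\mathbf G^{-1/2})\,\widetilde{\mathbf K}(\zeta)^{-1}\,(\mathbf G^{-1/2}\mathbf L\mathbf R^{-1/2}), \tag{4.3}
$$

and the two outer factors have norm at most $C$.

**Lemma 4.5.** *There are an integer $N\le C\omega_0^d$ and matrix polynomials $\mathbf E$, $\mathbf F$ such that $\widetilde{\mathbf K}=\mathbf E+\mathbf F$, $\mathbf F(\imath)=0$, and on $\mathbb D$,*

$$
\|\mathbf E-\mathbf I\|\le\tfrac12,\qquad\|\mathbf F\|\le154,\qquad\operatorname{rank}\mathbf F\le N .
$$

*Proof.* Let $\widetilde{\mathbf M}=\omega_0^2\mathbf G^{-1/2}\mathbf M_c\mathbf G^{-1/2}$ and $\widetilde{\mathbf B}=\omega_0\mathbf G^{-1/2}\mathbf B\mathbf G^{-1/2}$. Both lie between $0$ and $\mathbf I$, and

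$$
\widetilde{\mathbf K}(\zeta)=\mathbf I-(\zeta^2+1)\widetilde{\mathbf M}-(\imath\zeta+1)\widetilde{\mathbf B}.
$$

On $\mathbb D$ we have $|\zeta^2+1|+|\imath\zeta+1|\le154$.

Let $\ell=t/\omega_0$ with $t\le1$, and suppose that $u$ has zero mean on all $\ell$-balls. By (2.2) and (2.3),

$$
\mathbf u^*(\omega_0^2\mathbf M_c+\omega_0\mathbf B)\mathbf u\le Ct\|\nabla u\|^2\le Ct\,\mathbf u^*\mathbf{Gu}.
$$

A small fixed $t$ shows that $\widetilde{\mathbf M}$ and $\widetilde{\mathbf B}$ each have at most $C\omega_0^d$ eigenvalues above $1/308$. Assign these spectral parts to $\mathbf F$ and the remainder to $\mathbf E$. □

*Proof of Theorem 4.1(a).* The gap follows from Proposition 4.2, and the first bound from Proposition 4.4 with $j=0$.

Suppose that the controls are distributed, and take $\omega_0=\bar\omega$. By (2.2), $s_i(\mathbf M^{1/2}\mathbf G^{-1/2})\le Ci^{-1/d}$. The same bound then holds for both outer factors in (4.3). The matrix $\widetilde{\mathbf K}^{-1}-\mathbf E^{-1}=-\widetilde{\mathbf K}^{-1}\mathbf F\mathbf E^{-1}$ has rank at most $N$, so (2.1) gives

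$$
s_{N+2i}(\mathbf T)\le Ci^{-2/d}.
$$

For $i=\lceil\beta^{-d/(2d+4)}\rceil$, this reads $\xi_{N+2i}\le C\beta^{-d/(2d+4)}$. Apply Proposition 4.4 with $j=N+2i$. □

### 4.2. Separated Case.

We now assume $r>0$. In Lemma 4.6 and Proposition 4.7, the constants do not depend on $r$.

We begin at imaginary frequencies. The exponent in the next lemma, and the idea of tracking determinants across layers, are due to [11, 18] in the continuous setting. We need the estimate for finite element functions, up to the boundary, and uniformly in the mesh and the frequency.

**Lemma 4.6.** *For all $t\ge1$ and $j\ge1$,*

$$
\pi_j(\mathbf T(\imath t))\le C^j\exp\big(-(rj)^{d/(d-1)}/C\big).
$$

*Proof.* Let $e(u,v)=\mathbf v^*\mathbf K(\imath t)\mathbf u$. For $S\subset\overline\Omega$, let $e(u;S)$ denote $e(u,u)$ with the integrals restricted to $S\cap\Omega$ and $S\cap\Gamma_2$. Define

$$
V=\{u\in U_m:\ e(u,v)=0\text{ for all }v\in U_m\text{ that vanish on }\Omega_z\}.
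$$

The range of $\mathbf K(\imath t)^{-1}\mathbf L$ lies in $V$.

Let $\phi=\operatorname{dist}(\cdot,\Omega_z)$ and $\Lambda=2\Lambda_0+6$. For $\ell>0$, put $J=\lfloor r/(\Lambda\ell)\rfloor$ and $G_i=\{x\in\overline\Omega:\phi(x)\ge i\Lambda\ell\}$. Then $G_0=\overline\Omega$ and $\Omega_w\subset G_J$.

*One layer.* Fix $1\le i\le J$ and put $a_i=(i-\frac12)\Lambda\ell$. A *transition cell* is a closed cell that meets $\{|\phi-a_i|\le\ell/2\}$. We call it large if $h_\tau>\ell$, and small otherwise. Any other cell is either *near*, with $\phi<a_i-\ell/2$ on it, or *far*, with $\phi>a_i+\ell/2$ on it. We impose two kinds of linear conditions on $u\in V$:

- $u$ vanishes on the large transition cells;
- $u$ has zero mean on each $\ell$-ball whose center satisfies $|\phi-a_i|\le5\ell/2$.

Let $N_i$ be the number of these conditions. The balls involved cover the small transition cells, and their enlargements $\widehat B$ lie in $G_{i-1}\setminus G_i$.

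Let $\chi$ equal one for $\phi\le a_i-\ell/2$, equal zero for $\phi\ge a_i+\ell/2$, and be affine in $\phi$ in between. Put $v=I_h(\chi u)$. Then $v=u$ on the near cells, $v=0$ on the far cells, and $v=u=0$ on the large transition cells. Only near cells and large transition cells can meet $\Omega_z$. Thus $e(u,u-v)=0$, and consequently $e(u,u)\le e(v,v)$.

Let $S$ be the union of the small transition cells, so that $S\subset G_{i-1}\setminus G_i$. We cancel the contribution of the near cells, which do not meet $G_i$. Then (3.1) and (2.2) give

$$
e(u;G_i)\le e(v;S)\le C\big(e(u;S)+\ell^{-2}\|u\|_{L^2(S)}^2\big)\le C_1\big(e(u;G_{i-1})-e(u;G_i)\big).
$$

In the middle step, $t\ge1$ allows the interior damping term to be bounded by the mass term. We conclude that

$$
e(u;G_i)\le q^2e(u;G_{i-1}),\qquad q^2=\frac{C_1}{1+C_1}<1. \tag{4.4}
$$

*Counting the conditions.* Each $\ell$-ball is used for at most one $i$. If $J\ge1$, then $\ell\le\operatorname{diam}\Omega$, so there are at most $C\ell^{-d}$ balls. A cell with $h_\tau>\ell$ is a transition cell for at most $3h_\tau/\ell\le C|\tau|\ell^{-d}$ indices $i$. It contributes a bounded number of conditions each time. Hence

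$$
\sum_{i=1}^JN_i\le C_2\ell^{-d}.
$$

*All layers.* Let $V_i$ be the Hilbert space obtained from $V$ with the seminorm $e(\cdot;G_i)^{1/2}$ by factoring out its kernel. The canonical map $\mathcal R_i:V_{i-1}\to V_i$ is a contraction. By (4.4), $s_{N_i+1}(\mathcal R_i)\le q$, and therefore $\pi_j(\mathcal R_i)\le q^{j-N_i}$.

The map $\mathbf T(\imath t)$ factors as

$$
\mathbb C^n\to V_0\to\dots\to V_J\to\mathbb C^m.
$$

The first and last maps have norm at most $C$, by Assumption 3.1 and $t\ge1$. Now (2.1) gives

$$
\pi_j(\mathbf T(\imath t))\le C^jq^{\,jJ-C_2\ell^{-d}}\le(C/q)^j\,q^{\,jr/(\Lambda\ell)-C_2\ell^{-d}},
$$

which is also valid when $J=0$. Choose $\ell$ by $\ell^{1-d}=jr/(2\Lambda C_2)$. □

To pass to real frequencies, we remove the poles of the resolvent with a determinant, as is customary in scattering theory [3]. In the notation of Lemma 4.5, define

$$
\mathbf Y(\zeta)=\mathbf E(\zeta)^{-1}\widetilde{\mathbf K}(\zeta)=\mathbf I+\mathbf E(\zeta)^{-1}\mathbf F(\zeta),\qquad D(\zeta)=\det\mathbf Y(\zeta).
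$$

The function $D$ is holomorphic near $\mathbb D$, and $D(\imath)=1$. On $\mathbb D$ we have $\|\mathbf Y\|\le309$, and $\mathbf Y$ acts as the identity on a subspace of codimension at most $N$. Hence at most $N$ singular values of $\mathbf Y$ exceed one, and at most $N$ are below one. In particular, $|D|\le309^N$ on $\mathbb D$.

**Proposition 4.7.** *Suppose that $0<\omega\le\omega_0$ and that $\ln|D(\omega/\omega_0)|\ge-b\,\omega_0^d$ for some $b\ge1$. Then*

$$
s_j(\mathbf T)\le C\exp\big(-r^{d/(d-1)}j^{1/(d-1)}/C\big)\qquad\text{for all }j\ge Cr^{-1}(b^{1/d}\omega_0)^{d-1}.
$$

*Proof.* We may assume $j\le\min\{m,n\}$. Where $D\neq0$, the quantity $|D|\,\pi_j(\mathbf Y^{-1})$ is the product of the $m-j$ largest singular values of $\mathbf Y$. It is therefore at most $309^N$. Since $\widetilde{\mathbf K}^{-1}=\mathbf Y^{-1}\mathbf E^{-1}$, (4.3) and (2.1) give

$$
|D(\zeta)|\,\pi_j(\mathbf T(\omega_0\zeta))\le C^{j+N}. \tag{4.5}
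$$

Let the columns of $\mathbf V_1$ and $\mathbf V_2$ be the leading $j$ left and right singular vectors of $\mathbf T(\omega)$. Put

$$
g(\zeta)=D(\zeta)\det\big(\mathbf V_1^*\mathbf T(\omega_0\zeta)\mathbf V_2\big).
$$

By (4.5), $|g|\le C^{j+N}$ away from the zeros of $D$. These are therefore removable singularities. On the segment $I=\{\imath t:1\le t\le2\}$, Lemma 4.6 gives the stronger bound

$$
|g|\le C^{j+N}\exp\big(-(rj)^{d/(d-1)}/C\big).
$$

The harmonic measure of $I$ in the slit disk $\operatorname{int}\mathbb D\setminus I$ is positive and continuous. On $[0,1]$ it is thus bounded below by an absolute constant. The two-constants theorem, applied at $\zeta=\omega/\omega_0$, yields

$$
|D(\omega/\omega_0)|\,\pi_j(\mathbf T)=|g(\omega/\omega_0)|\le C^{j+N}\exp\big(-(rj)^{d/(d-1)}/C\big).
$$

Using $N\le C\omega_0^d$ and $s_j^j\le\pi_j$, we obtain

$$
s_j(\mathbf T)^j\le C^j\exp\big(Cb\,\omega_0^d-(rj)^{d/(d-1)}/C\big).
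$$

In the stated range of $j$, the first term in the exponent is at most half of the second in modulus. Taking $j$-th roots completes the proof. □

It remains to bound $|D|$ from below.

**Proposition 4.8.** *The hypothesis of Proposition 4.7 holds in the three cases of Theorem 4.1(b), with*

- *(i) $\omega_0=\bar\omega$ and $b=C\ln(2+\nu)$;*
- *(ii) $b=C\ln(1/\eta)$, for a set $\mathcal E$ with the stated properties;*
- *(iii) $\omega_0=\omega$ and $b=C$.*

*Proof.* (i) At $\zeta=\omega/\omega_0$ we have $\|\mathbf Y^{-1}\|\le\frac32\nu$, and at most $N$ singular values of $\mathbf Y$ are below one. Hence $|D|\ge(2+2\nu)^{-N}$.

(ii) We use Cartan's minimum modulus theorem [17, Lecture 11] in the following form. Let $D$ be holomorphic on $|\zeta-\imath|\le4e$, with $D(\imath)=1$ and maximum modulus $M$, and let $\eta\le1/2$. Then $\ln|D|\ge-C\ln(1/\eta)\ln M$ on $|\zeta-\imath|\le2$, outside disks whose radii sum to at most $\eta/2$. The constant is absolute.

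In our case $\ln M\le C\omega_0^d$, and the exceptional disks meet $(0,1]$ in a set of measure at most $\eta$. Let $\mathcal E$ be this set scaled by $\omega_0$. The function $D$ does not involve $\alpha$, $\beta$, $\mathbf C$, $\mathbf L$ or $\mathbf R$.

(iii) Let $\mathbf G_0=\mathbf A+\omega^2\mathbf M_c$. By (2.3), $\mathbf G_0\le\mathbf G\le C\mathbf G_0$. The singular values of $\mathbf Y(1)$ are therefore comparable to those of

$$
\mathbf G_0^{-1/2}\mathbf K\mathbf G_0^{-1/2}=\mathbf Z_1-\imath\mathbf Z_2,
$$

where $\mathbf Z_1=\mathbf G_0^{-1/2}(\mathbf A-\omega^2\mathbf M_c)\mathbf G_0^{-1/2}$ and $\mathbf Z_2=\omega\mathbf G_0^{-1/2}\mathbf B\mathbf G_0^{-1/2}$. Fix $t$ with $C_3\omega^{-a}\le t\le1/4$, where $C_3$ is sufficiently large. We claim that at most $Ct\omega^d$ singular values of $\mathbf Z_1-\imath\mathbf Z_2$ are below $t$.

Let $\omega_i^2$ and $\omega_{i,h}^2$ be the exact and discrete Neumann eigenvalues of $-c^2\Delta$, in increasing order. The min-max principle gives $\omega_i\le\omega_{i,h}$. If $\omega_i\le2\omega$, then convexity gives $\|v\|_{H^2(\Omega)}\le C\omega^2\|v\|$ on the span of the first $i$ eigenfunctions [10, Ch. 3]. We use the interpolants of these functions as a trial space, noting that $h\omega\le1/(4C_3)$. This yields

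$$
\omega_{i,h}\le\omega_i+Ch\omega^2\le\omega_i+t\omega .
$$

The eigenvalues of $\mathbf Z_1$ are $(\omega_{i,h}^2-\omega^2)/(\omega_{i,h}^2+\omega^2)$. If one has modulus below $2t$, then $\omega_{i,h}\le2\omega$ and $|\omega_{i,h}-\omega|\le8t\omega$. Hence $|\omega_i-\omega|\le9t\omega$. On a Lipschitz domain, Weyl's law holds in the form [22]

$$
\#\{i:\omega_i\le s\}=C_{\rm W}s^d+O(1+s^{d-1/2}).
$$

Thus $\mathbf Z_1$ has at most $Ct\omega^d$ eigenvalues of modulus below $2t$.

For $\mathbf Z_2$, the interior part of $\omega\,\mathbf u^*\mathbf{Bu}$ is at most $C\omega^{-1}\mathbf u^*\mathbf G_0\mathbf u\le\frac t2\mathbf u^*\mathbf G_0\mathbf u$. For the boundary part, let $\ell\le1$. Require $u$ to have zero mean on the at most $C\ell^{1-d}$ $\ell$-balls that meet $\{\operatorname{dist}(\cdot,\partial\Omega)<\ell\}$. Applying (2.3) to $(1-\operatorname{dist}(\cdot,\partial\Omega)/\ell)_+u$ and using (2.2), we find

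$$
\|u\|_{L^2(\partial\Omega)}^2\le C\ell\|\nabla u\|^2 .
$$

The choice $\ell=t/(C\omega)$ shows that at most $C(\omega/t)^{d-1}$ eigenvalues of $\mathbf Z_2$ exceed $t$. This number is at most $Ct\omega^d$, because $t^d\ge1/\omega$.

On the intersection of the complementary spectral subspaces of $\mathbf Z_1$ and $\mathbf Z_2$, we have $\|(\mathbf Z_1-\imath\mathbf Z_2)\mathbf y\|\ge t\|\mathbf y\|$. This proves the claim.

Let $\mathcal N(t)$ count the singular values of $\mathbf Y(1)$ below $t$. The claim, monotonicity, and the bound $\mathcal N(1)\le N$ give $\mathcal N(t)\le C\omega^d(t+\omega^{-a})$ for all $t\le1$. Also, $\mathcal N(t)=0$ for $t\le1/(2+2\nu)$. Therefore

$$
-\ln|D(1)|\le\int_0^1\mathcal N(t)\,\frac{\mathrm dt}t\le C\omega^d\big(1+\omega^{-a}\ln(2+2\nu)\big)\le C\omega^d .\qquad\square
$$

*Proof of Theorem 4.1(b) and (c).* In each case $b^{1/d}\omega_0\le C\omega_*$. By Propositions 4.7 and 4.8, we have $\xi_{j+1}\le1$ for some

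$$
j\le Cr^{-1}\omega_*^{d-1}+Cr^{-d}\big(1+\ln(1/\beta)\big)^{d-1}. \tag{4.6}
$$

Part (b) follows from Proposition 4.4, and part (c) from Proposition 4.2. □

**Remark 4.9 (Distance Between the Regions).** The constants in (4.6) do not depend on $r$. This quantifies the expectation in [13, Sec. 5.3] that separation weakens the influence of $\beta$. For the two-dimensional geometry considered there, the iteration bound is linear in $\omega_*+\ln(1/\beta)$.

**Remark 4.10 (Cost and Rounding).** By the Woodbury formula, each application of $\mathcal P_j^{-1}$ needs two Helmholtz solves, as for $\mathcal P_0^{-1}$, together with low-rank operations. The setup needs the leading singular vectors of $\mathbf T$, whose computation we do not analyze. Low-rank approximations of this kind are widely used in inverse problems [7]. Convergence that relies on annihilating large outliers may be delayed by rounding, and the bound in part (c) does not rely on it.

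## 5. Lower Bounds.

Let $\Omega=(0,1)^d$, $\Gamma_1=\partial\Omega$, $c=\gamma=1$ and $\omega\ge1$. This is the damped, reflective configuration of [13] on the unit cube. Let

$$
Z=L^2(\Omega_z),\qquad f(z;v)=\int_{\Omega_z}z\bar v,\qquad W=L^2(\Omega_w),
$$

and let $\mathcal W$ be the restriction to $\Omega_w$. We use uniform meshes and piecewise constant controls.

Since $\operatorname{Im}\mathbf u^*\mathbf{Ku}=-\omega\|u\|^2$, we may take $\tilde c=1/\omega$. With $C_{\rm obs}=1$, this gives $\rho=1/(\omega\sqrt\beta)$. Moreover,

$$
\mathbf u^*\mathbf K(\imath\omega)\mathbf u=\operatorname{Re}\mathbf u^*\mathbf{Ku}+(2\omega^2+\omega)\|u\|^2\le4\omega\,|\mathbf u^*\mathbf{Ku}| . \tag{5.1}
$$

Thus $\nu\le4\omega$, and Assumption 3.3 holds for small $h$.

A *weighted observation* is an operator $\mathcal D\mathcal W$, where $\mathcal D$ is a self-adjoint positive definite contraction on $W$. It satisfies Assumption 3.1 with the same constants, so Theorem 4.1 applies to it uniformly. We write $\Phi=(\omega+\ln(1/\beta))^{d-1}$.

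**Theorem 5.1.** *There is $C=C(d)$ such that the following statements hold for all $\omega\ge1$ and $0<\beta\le1$, all sufficiently small $h$ (depending on $\omega$ and $\beta$), and all $\alpha>0$ with $\theta\le1$.*

*(a) Let $\Omega_z=\{x_d\le1/3\}$ and $\Omega_w=\{x_d\ge2/3\}$. For some weighted observation, depending on $\omega$, $\beta$ and $h$,*

$$
k(1/2)\ge\min\{1+\rho,\ \Phi\}/C .
$$

*(b) Take the same regions with the unweighted observation, and let $\rho\ge1$. If $\mathcal P$ is Hermitian positive definite and $\operatorname{rank}(\mathcal P-\mathcal P_0)<\Phi/C$, then $\mathcal P^{-1}\mathcal A$ has an eigenvalue of size at least $\sqrt\rho/C$.*

*(c) Let $\Omega_z=\Omega_w=\overline\Omega$ and $\beta\le\omega^{-(2d+4)}$. For some weighted observation, depending on $\omega$, $\beta$ and $h$,*

$$
k(1/2)\ge\beta^{-d/(2d+4)}/C .
$$

The proof rests on the following converse of Proposition 4.4.

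**Lemma 5.2.** *If $\xi_j\ge j$ for some $j\ge1$, then there is a weighted observation for which $k(1/2)\ge j/100$ whenever $\theta\le1$.*

*Proof.* The discrete control-to-observation map $Z_n\to W$ has the singular values of $\mathbf T$. Let $w_i$ be its left singular vectors. Put $\mathcal Dw_i=(i/\xi_i)w_i$ for $i\le j$, and let $\mathcal D$ be the identity on the orthogonal complement. This is a contraction, and the new scaled singular values include $1,\dots,j$. By Proposition 4.2, every point of $[-j,j]$ lies within distance $4$ of the spectrum of $\mathcal P_0^{-1}\mathcal A$.

Let $1\le k\le j/100$, and let $p$ have degree at most $k$ with $p(0)=1$. Set

$$
\tilde p(x)=p(x)(1-x^2/j^2)^k,\qquad M=\max_{[-j,j]}|\tilde p|\ge1 .
$$

On $[-j/2,j/2]$ we have $|p|\le(4/3)^kM$. Chebyshev's growth inequality then gives $|p|\le(16/3)^kM$ on $[-j,j]$. A maximizer $x_0$ of $|\tilde p|$ must therefore satisfy $1-x_0^2/j^2\ge3/16$, so $|x_0|\le0.91j$.

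By Bernstein's inequality, $|\tilde p'|\le10kM/j$ on $|x|\le0.95j$. There is an eigenvalue $\mu$ with $|\mu-x_0|\le4\le0.04j$, and for it

$$
|p(\mu)|\ge|\tilde p(\mu)|\ge M(1-40k/j)\ge3/5 .
$$

Hence $k(1/2)>k$. Since $k(1/2)\ge1$ in any case, the result follows. □

*Proof of Theorem 5.1.* The coercivity estimate (5.1) also holds on $H^1(\Omega)$. By Céa's lemma, the discrete control-to-observation maps, composed with the projections onto $Z_n$, converge strongly to the exact map. Singular values are lower semicontinuous under strong convergence. Up to a factor of two, it thus suffices to bound finitely many singular values of the exact map from below.

For (a) and (b), expand in the transverse modes $\prod_{i<d}\cos(\pi k_ix_i)$, $\mathbf k\in\mathbb N_0^{d-1}$. Let $\varkappa^2=\pi^2|\mathbf k|^2-\omega^2-\imath\omega$ with $\operatorname{Re}\varkappa>0$. For $y<x$, the Green's function in the last variable is

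$$
\frac{\cosh(\varkappa y)\cosh(\varkappa(1-x))}{\varkappa\sinh\varkappa}.
$$

Each mode therefore contributes the singular value

$$
s_{\mathbf k}=\frac{\int_0^{1/3}|\cosh\varkappa y|^2\,\mathrm dy}{|\varkappa\sinh\varkappa|}\ge\frac{e^{-\operatorname{Re}\varkappa}}{8|\varkappa|}.
$$

Here we used $|\cosh\varkappa y|\ge|\cos(y\operatorname{Im}\varkappa)|$ and $(\sin s)/s\ge-1/4$.

If $\rho<1$, part (a) follows from $k(1/2)\ge1$. Let $\rho\ge1$ and $t=\frac16\ln\rho$. Since $\ln(1/\beta)=12t+2\ln\omega$, we have $\Phi\le C\max\{\omega,t\}^{d-1}$.

Suppose first that $t<\omega$, and consider the modes with $\pi^2|\mathbf k|^2\le\omega^2/2$. There are at least $\Phi/C$ of them. They satisfy $|\varkappa|\le2\omega$ and $|\operatorname{Im}\varkappa|\ge\omega/\sqrt2$. Hence $\operatorname{Re}\varkappa=\omega/(2|\operatorname{Im}\varkappa|)\le1$, and

$$
s_{\mathbf k}/\sqrt\beta\ge\rho/C .
$$

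Suppose next that $t\ge\omega$, and consider the modes with $\pi|\mathbf k|\le t$. Again there are at least $\Phi/C$ of them. They satisfy $|\varkappa|\le2t$, so $s_{\mathbf k}\ge e^{-3t}/16$ and

$$
s_{\mathbf k}/\sqrt\beta=\omega\rho\,s_{\mathbf k}\ge\sqrt\rho/16 .
$$

In this case also $\Phi\le C\sqrt\rho$.

In both cases, $\xi_j\ge j$ for every positive integer $j\le\min\{\rho,\Phi\}/C$. Lemma 5.2 and $k(1/2)\ge1$ prove (a).

In both cases, at least $\Phi/C$ of the $\xi_i$ are at least $\sqrt\rho/C$. By Proposition 4.2, $\mathbf x^*\mathcal A\mathbf x\ge(\sqrt\rho/C)\,\mathbf x^*\mathcal P_0\mathbf x$ on a subspace of dimension at least $\Phi/C$. This subspace contains a nonzero vector in $\ker(\mathcal P-\mathcal P_0)$. Its Rayleigh quotient proves (b).

For (c), the exact singular values are $\big|\pi^2|\mathbf k|^2-\omega^2-\imath\omega\big|^{-1}$ with $\mathbf k\in\mathbb N_0^d$. The $j$-th is at least $1/(C(j^{2/d}+\omega^2))$. By hypothesis, $\omega^2\le\beta^{-1/(d+2)}$. Hence $\xi_j\ge j$ for $j\le\beta^{-d/(2d+4)}/C$, and Lemma 5.2 applies. □

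**Remark 5.3 (Scope of the Lower Bounds).** Parts (a) and (c) match Theorem 4.1 up to constant factors at fixed tolerance. They concern the worst weight and the worst starting vector, so a particular problem may converge faster. Part (b) needs no weight. It shows that the order of the rank in Theorem 4.1(c) cannot be reduced when $\rho$ is large.

## 6. Conclusions.

We have proved a uniform spectral gap for the preconditioner of [13] when $\alpha\le\beta/\tilde c^2$, including singular observation matrices. With exact arithmetic and exact block solves, the worst-case iteration count at fixed tolerance for separated regions has the order

$$
\min\big\{1+\rho,\ (\omega+\ln(1/\beta))^{d-1}\big\}.
$$

The upper bound holds for most frequencies in arbitrary bounded media and for all frequencies under Assumption 3.3, and a weighted model problem attains it. In the same cases, a correction of optimal rank order makes the spectral bounds independent of the mesh, the frequency and the regularization parameter. We do not know whether the factor $(\ln(2+\nu))^{1/d}$ is necessary at the exceptional frequencies of a rough medium. Inexact Helmholtz solves and rounding errors are not covered by our analysis.
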